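\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\WEff}{WEff}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Generic well-posedness at every efficient point]{Generic well-posedness of convex vector optimization problems at every efficient point}
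\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{vector optimization, well-posedness, scalarization, porosity, renorming}
\subjclass[2020]{90C29, 90C25, 49K40, 46B03}

\begin{document}

\begin{abstract}
We study the minimization of cone-convex, cone-lower semicontinuous functions $f:X\to Y$ between Banach spaces, for an ordering cone with nonempty interior. By a theorem of Rocca, a generic problem of this kind is well-posed in the sense of Dentcheva and Helbig at some efficient point. We prove that, outside a $\sigma$-porous set of functions, all weakly efficient points are efficient and the problem is well-posed at every one of them. This holds for arbitrary $X$ if $Y$ is separable, and for arbitrary $Y$ if $X$ has an equivalent locally uniformly rotund norm. If $Y$ is finite-dimensional, well-posedness is uniform over the efficient set, and this set is compact. Some assumption on the spaces is needed: we construct $X$, $Y$ and a nonempty open set of problems each of which is ill-posed at some efficient point.
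\end{abstract}

\maketitle

\section{Introduction}

A minimization problem is well-posed in the sense of Tykhonov when its approximate solutions are forced to approach a unique exact solution (see \cite{dz, lucchetti}). The vector versions of this notion are either pointwise, when they refer to one efficient point, or global, when they refer to the whole efficient set \cite{mmr}. The strongest of the pointwise notions compared in \cite{mmr} is that of Dentcheva and Helbig \cite{dh}, called DH-well-posedness.

On an infinite-dimensional space a convex problem may be ill-posed, and one asks how often this happens. For scalar problems the exceptions form a set of first category, and even a $\sigma$-porous set \cite{dr, ilr, lucchetti}. For cone-convex functions $f:X\to Y$ between Banach spaces, Rocca \cite[Theorem 5.3]{rocca} obtained a dense $G_\delta$ set of problems which are DH-well-posed at \emph{some} efficient point. That point is the minimizer of one linear scalarization, fixed in advance.

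The efficient set, however, is usually uncountable and moves with $f$, so that it cannot be exhausted by intersecting countably many generic sets of this type. Parametric variational principles do not overcome this difficulty. The one of Topalova and Zlateva \cite{tz} gives well-posedness for a dense $G_\delta$ set of parameters. Those of Deville and Proch\'azka \cite{dp} and Vesel\'y \cite{vesely} reach all parameters, but through a perturbation which varies with the parameter, whereas here all the scalarizations have to come from one vector function.

Our purpose is to pass from some efficient point to \emph{every} efficient point, and from first category to $\sigma$-porosity. The main result is Theorem \ref{main}. It assumes that $Y$ is separable or that $X$ has an equivalent locally uniformly rotund (LUR) norm. It states that, outside a $\sigma$-porous set, efficient points exist, each linear scalarization which has a minimizer is Tykhonov well-posed, and the vector problem is DH-well-posed at every weakly efficient point. Theorem \ref{uniform} gives a uniform version, which covers all multiobjective problems on all Banach spaces.

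When $X$ has an LUR norm we adapt a known idea: one sufficiently rotund function makes most convex functions rotund. It goes back to Fabian, Zaj\'\i\v{c}ek and Zizler \cite{fzz} (see also \cite{brz, barshad}). For general $X$ no such function is available. For instance, $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable has no equivalent strictly convex norm \cite{day}. In this case we use the separability of $Y$ to keep the solutions of all nearby problems close to one countable set, and we produce rotundity only near that set.

We also examine the assumptions. The conclusion on linear scalarizations holds for all ordered spaces $Y$ only if $X$ has an equivalent LUR norm (Theorem \ref{converse}). Without any assumption on the spaces, even the conclusion on DH-well-posedness can fail on an open set of problems (Theorem \ref{counter}).

The paper is organized as follows. Section \ref{preliminaries} fixes the notation and contains two lemmas on porosity. Section \ref{wp} deals with the well-posedness notions. Section \ref{porosity} collects the porosity results valid in arbitrary Banach spaces. The main theorems are proved in Section \ref{genericity}, and their sharpness in Section \ref{sharpness}.

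\section{Preliminaries}\label{preliminaries}

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $B$ is the closed unit ball of the space at hand. The space $Y$ is ordered by a closed convex pointed cone $C$ with $\rint C\ne\emptyset$, and $y\le_C y'$ means $y'-y\in C$. For $f:X\to Y$ we consider the problem
\begin{equation}\tag{$X,f$}
\min f(x),\quad x\in X,
\end{equation}
and the level sets $L_f^C(y)=\{x\in X: f(x)\le_C y\}$. A point $\bar x$ is efficient if $f(x)\le_C f(\bar x)$ implies $f(x)=f(\bar x)$. It is weakly efficient if $f(\bar x)-f(x)\in\rint C$ for no $x\in X$. These points form the sets $\Eff(X,f)\subseteq\WEff(X,f)$.

Let $C^*\subseteq Y^*$ be the cone of the functionals which are nonnegative on $C$. We fix $k^0$ with $k^0+B\subseteq C$ and put
\[
G=\{\xi\in C^*:\langle\xi,k^0\rangle=1\},\qquad \varphi(y)=\max_{\xi\in G}\langle\xi,y\rangle .
\]
The set $G$ is a weak$^*$-compact base of $C^*$ contained in the dual unit ball; in particular $\|k^0\|\ge1$. The function $\varphi$ is the Gerstewitz functional (see \cite{grtz}). It is sublinear, monotone and $1$-Lipschitz, it is negative on $-\rint C$, and
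\begin{equation}\label{phi}
\varphi(y)\le t\iff y\le_C tk^0 .
\end{equation}
The linear scalarizations of $f$ are the functions $f_\xi(x)=\langle\xi,f(x)\rangle$, $\xi\in G$. The function $f$ is $C$-convex when all of them are convex, and $C$-lower semicontinuous ($C$-lsc) when all its level sets are closed \cite{luc}.

Let $\cF$ be the set of all $C$-convex, $C$-lsc functions from $X$ to $Y$. As in \cite{rocca}, uniform convergence on bounded sets is measured by
\[
\|f-g\|_i=\sup_{x\in iB}\|f(x)-g(x)\|,\qquad
d(f,g)=\sum_{i=1}^\infty 2^{-i}\frac{\|f-g\|_i}{1+\|f-g\|_i},
\]
with $d(f,g)=1$ if some $\|f-g\|_i$ is infinite. Centering the balls at the origin is no restriction. The sets $\{h\in\cF:\|h-g\|_n<\eta\}$ are open in $(\cF,d)$.

We shall use the following elementary fact: a convex function whose oscillation on $x_0+(R+\rho)B$ is at most $m$ is $(m/\rho)$-Lipschitz on $x_0+RB$.

\begin{lemma}\label{basic}
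Let $f\in\cF$.
\begin{itemize}
\item[1.] Every point of $X$ has a neighbourhood on which the functions $f_\xi$, $\xi\in G$, have a common Lipschitz constant.
\item[2.] There is $L\ge0$ with $f_\xi(x)\ge f_\xi(0)-L\|x\|$ for all $x\in X$, $\xi\in G$.
\item[3.] If $p:X\to\RR$ is convex and continuous, then $f+pk^0\in\cF$.
\end{itemize}
Moreover, $(\cF,d)$ is complete.
\end{lemma}

\begin{proof}
Fix $x_0\in X$. The function $\varphi(f(\cdot)-f(x_0))$ is finite and convex, and it is lsc by \eqref{phi}. Since $X$ is a Banach space, it is continuous. Hence all the functions $f_\xi-f_\xi(x_0)$ are at most $1$ on one ball centered at $x_0$. By convexity they are at least $-1$ there. This gives 1, and 2 follows from 1 by convexity. By 1, $\cF$ is exactly the set of the functions whose linear scalarizations are all convex and continuous. This gives 3. It also shows that $\cF$ is stable under uniform limits on bounded sets, whence completeness.
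\end{proof}

\begin{definition}
A set $\cA\subseteq\cF$ is porous if there are $\alpha,r_0\in(0,1]$ such that, for every $f\in\cA$ and $r\in(0,r_0]$, some $g\in\cF$ satisfies $d(f,g)\le r$ and $d(g,h)\ge\alpha r$ for all $h\in\cA$. A countable union of porous sets is called $\sigma$-porous.
\end{definition}

Porous sets are nowhere dense, so the complement of a $\sigma$-porous set contains a dense $G_\delta$ set. We refer to \cite{zajicek} for background. The local character of $\sigma$-porosity is known, and we include the usual discretization argument.

\begin{lemma}\label{local}
If every point of $\cA\subseteq\cF$ has an open neighbourhood $\cU$ such that $\cA\cap\cU$ is $\sigma$-porous, then $\cA$ is $\sigma$-porous.
\end{lemma}

\begin{proof}
Well-order these neighbourhoods as $(\cU_\gamma)$. Let $\cA_{\gamma,m}$ consist of those $f\in\cA\setminus\bigcup_{\beta<\gamma}\cU_\beta$ for which $\cU_\gamma$ contains the open ball with center $f$ and radius $1/m$. These sets cover $\cA$, and for fixed $m$ their mutual distances are at least $1/m$. Write $\cA_{\gamma,m}=\bigcup_{j\in\NN}\cA_{\gamma,m,j}$ with porous sets $\cA_{\gamma,m,j}$. For fixed $m,j,l\in\NN$, take the union of those $\cA_{\gamma,m,j}$ which are porous with $\alpha=r_0=1/l$. By the separation property, this union is porous with $\alpha=1/l$ and $r_0=\min\{1/l,1/(2m)\}$. These countably many unions cover $\cA$.
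\end{proof}

\begin{lemma}\label{criterion}
Let $\cA\subseteq\cF$, $n\in\NN$ and $\kappa\in(0,1]$. Suppose that for every $f\in\cA$ and $\eps\in(0,1]$ there is a convex $1$-Lipschitz function $p:X\to\RR$, with $|p(0)|\le n$, such that no $h\in\cA$ satisfies
\begin{equation}\label{hole}
\|h-(f+\eps pk^0)\|_n<\kappa\eps .
\end{equation}
Then $\cA$ is porous.
\end{lemma}

\begin{proof}
Given $f\in\cA$ and $r\in(0,1]$, take $\eps=r/((n+2)\|k^0\|)$ and $g=f+\eps pk^0$. Then $d(f,g)\le\sum_i2^{-i}\eps(n+i)\|k^0\|=r$. For $h\in\cA$ we have $d(g,h)\ge2^{-n-1}\kappa\eps$, which is a fixed multiple of $r$.
\end{proof}

We shall use \eqref{hole} through its consequence
\begin{equation}\label{hole2}
|h_\xi(x)-f_\xi(x)-\eps p(x)|\le\kappa\eps,\qquad x\in nB,\ \xi\in G .
\end{equation}

Finally, an equivalent norm $|\cdot|$ on $X$ is uniformly convex if, for bounded sequences $x_j$ and $x_j'$, the relations
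\[
|x_j|-|x_j'|\to0,\qquad |x_j|-\Big|\frac{x_j+x_j'}2\Big|\to0
\]
imply $x_j-x_j'\to0$. It is LUR if this implication holds whenever the sequence $x_j$ is constant. All separable spaces and all reflexive spaces have an equivalent LUR norm, while $\ell_\infty$ has none \cite{dgz}.

\section{Scalar and vector well-posedness}\label{wp}

\subsection{Scalar problems}

For $u:X\to\RR$, $\eta\ge0$ and $n\in\NN$ we write
\begin{align*}
M(u,\eta)&=\{x\in X:u(x)\le\textstyle\inf_Xu+\eta\},\\
M_n(u,\eta)&=\{x\in nB:u(x)\le\textstyle\inf_{nB}u+\eta\}.
\end{align*}
A minimizer of $u$ is called strong if all minimizing sequences converge to it. Problem $(X,u)$ is Tykhonov well-posed (T-wp) if $u$ has a strong minimizer.

\begin{proposition}[Furi--Vignoli criterion, see \cite{dz, lucchetti}]\label{fv}
Let $u$ be lsc and bounded below. Then $(X,u)$ is T-wp if and only if $\diam M(u,\eta)\to0$ as $\eta\to0^+$.
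\end{proposition}

The rotundity of a convex function $u$ is measured by
\[
\Delta_u(x,x')=\frac{u(x)+u(x')}2-u\Big(\frac{x+x'}2\Big)\ge0 .
\]
It is linked to well-posedness by the evident implication
\begin{equation}\label{gap}
x,x'\in M(u,\eta)\ \Longrightarrow\ \Delta_u(x,x')\le\eta .
\end{equation}

\begin{lemma}\label{qa}
Let $|\cdot|\le\|\cdot\|$ be an equivalent norm on $X$, let $a\in X$, and put
\[
q_a(x)=\sqrt{1+|x-a|^2}-\sqrt{1+|a|^2}.
\]
Then $q_a$ is convex and $1$-Lipschitz, and $q_a(0)=0$. If $x_j,x_j'$ are bounded sequences with $\Delta_{q_a}(x_j,x_j')\to0$, then
\[
|x_j-a|-|x_j'-a|\to0,\qquad |x_j-a|-\Big|\frac{x_j+x_j'}2-a\Big|\to0 .
\]
\end{lemma}

\begin{proof}
The function $\omega(t)=\sqrt{1+t^2}$ is $1$-Lipschitz, strictly convex and strictly increasing on $[0,\infty)$. This gives the first assertion. Suppose that, along a subsequence, the $|\cdot|$-distances from $a$ of $x_j$, $x_j'$ and their midpoint tend to $s$, $s'$ and $t$. Then $t\le(s+s')/2$ and $\omega(t)=(\omega(s)+\omega(s'))/2$. This forces $s=s'=t$.
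\end{proof}

\subsection{Vector problems}

\begin{definition}[\cite{dh, mmr}]
Problem $(X,f)$ is DH-well-posed (DH-wp) at a point $\bar x\in\Eff(X,f)$ if $\inf_{\alpha>0}\diam L_f^C(f(\bar x)+\alpha c)=0$ for every $c\in C$.
\end{definition}

To handle all the efficient points together we work with two stronger properties.

\begin{definition}
Let $f\in\cF$. We call problem $(X,f)$ scalarly well-posed (S-wp) if, for every $\xi\in G$, every minimizer of $f_\xi$ is strong. We call it uniformly scalarly well-posed (US-wp) if every $f_\xi$ is bounded below and
\[
\lim_{\eta\to0^+}\ \sup_{\xi\in G}\ \diam M(f_\xi,\eta)=0 .
\]
\end{definition}

The first item below is the classical scalarization theorem, and the second follows the idea of \cite[Lemma 4.3]{rocca}.

\begin{proposition}\label{scal}
Let $f\in\cF$.
\begin{itemize}
\item[1.] A point is weakly efficient if and only if it minimizes $f_\xi$ for some $\xi\in G$.
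\item[2.] If $(X,f)$ is S-wp, then $\WEff(X,f)=\Eff(X,f)$ and $(X,f)$ is DH-wp at every point of this set.
\item[3.] If $(X,f)$ is US-wp, then $(X,f_\xi)$ is T-wp for every $\xi\in G$, and
\begin{equation}\label{udh}
\lim_{\alpha\to0^+}\ \sup_{\bar x\in\WEff(X,f)}\diam L_f^C(f(\bar x)+\alpha c)=0,\qquad c\in C .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
If $\bar x$ is weakly efficient, the convex set $f(X)+C$ does not meet $f(\bar x)-\rint C$. A separating functional, suitably normalized, is an element $\xi\in G$ such that $\bar x$ minimizes $f_\xi$. The converse holds because the elements of $G$ are positive on $\rint C$. For such $\bar x$ and $\xi$ we have
\[
L_f^C(f(\bar x)+\alpha c)\subseteq M(f_\xi,\alpha\|c\|),\qquad\alpha\ge0,\ c\in C .
\]
If $\bar x$ is a strong minimizer, the case $\alpha=0$ shows that it is efficient, and letting $\alpha\to0^+$ gives 2. The same inclusion and Proposition \ref{fv} give 3.
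\end{proof}

\section{Porosity results in arbitrary Banach spaces}\label{porosity}

We say that $f\in\cF$ is coercive if there is $R>0$ such that
\begin{equation}\label{coercive}
f_\xi(x)\ge f_\xi(0)+\|x\|/R,\qquad\|x\|\ge R,\ \xi\in G .
\end{equation}
In this case every $f_\xi$ is bounded below, by Lemma \ref{basic}, and $M(f_\xi,1)\subseteq RB$. In particular $\WEff(X,f)$ is bounded.

Adding a small multiple of the norm does not make a nonzero linear functional bounded below, so the case of exponent one in \cite[Proposition 5.1]{rocca} is not available. We use instead a steep perturbation supported far from the origin. The next two results are vector counterparts of the scalar porosity theorems of \cite{dr, ilr}.

\begin{proposition}\label{pcoercive}
The set of the functions in $\cF$ which are not coercive is porous.
\end{proposition}

\begin{proof}
Let $f\in\cF$ and $r\in(0,1]$, and take $L$ from Lemma \ref{basic}. Choose an integer $m\ge0$ with $2^{-m}\le r<2^{1-m}$. Put $R=m+1$ and
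\[
g(x)=f(x)+(LR+3)\max\{\|x\|-m,0\}\,k^0 .
\]
Then $d(f,g)\le\sum_{i>m}2^{-i}\le r$. Let $h\in\cF$ satisfy $d(g,h)<r/8$. Since $r/8<2^{-R-1}$, we have $\|g-h\|_R<1$. For $\|x\|=R$ and $\xi\in G$ it follows that
\[
h_\xi(x)-h_\xi(0)\ge-LR+(LR+3)-2=1 .
\]
By convexity, $h$ satisfies \eqref{coercive}.
\end{proof}

\begin{theorem}\label{one}
Let $a\in X$ and $y\in Y$. For every $f$ outside a $\sigma$-porous subset of $\cF$, there is $\bar x\in\Eff(X,f)$ such that $(X,f)$ is DH-wp at $\bar x$ and
\begin{equation}\label{dom}
f(\bar x)\le_C f(x)+2\max_{\xi\in G}|\langle\xi,f(x)-f(a)-y\rangle|\,k^0,\qquad x\in X .
\end{equation}
\end{theorem}

\begin{proof}
Put $u_f(x)=\varphi(f(x)-f(a)-y)$. By Lemma \ref{basic}, this convex function is continuous and bounded below on bounded sets. For $n\ge\|a\|$ let
\[
\cA_n=\{f\in\cF:\diam M_n(u_f,\eta)>1/n\ \text{ for all }\eta>0\}.
\]
We apply Lemma \ref{criterion} with $\kappa=1/(12n)$. Given $f$ and $\eps$, pick $b\in M_n(u_f,\kappa\eps)$ and let $p(x)=\|x-b\|$. If $h$ satisfies \eqref{hole}, then on $nB$ the function $u_h$ differs from $u_f+\eps p-\eps p(a)$ by at most $2\kappa\eps$. For $x\in M_n(u_h,\kappa\eps)$ we have $u_h(x)\le u_h(b)+\kappa\eps$, and therefore
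\[
u_f(x)+\eps\|x-b\|\le u_f(b)+5\kappa\eps\le u_f(x)+6\kappa\eps .
\]
Thus $\diam M_n(u_h,\kappa\eps)\le12\kappa=1/n$, and $h\notin\cA_n$. Hence $\cA_n$ is porous.

Let $f$ be coercive and belong to no $\cA_n$. By \eqref{coercive}, $u_f(x)\ge u_f(0)+\|x\|/R$ for $\|x\|\ge R$, so that $M(u_f,\eta)=M_n(u_f,\eta)$ for $n\ge R$ and $\eta\le1$. By Proposition \ref{fv}, $u_f$ has a strong minimizer $\bar x$. The inclusions
\[
L_f^C(f(\bar x)+\alpha c)\subseteq M(u_f,\alpha\|c\|),\qquad\alpha\ge0,\ c\in C,
\]
show that $\bar x$ is efficient and that $(X,f)$ is DH-wp at $\bar x$. Finally,
\[
\varphi(f(\bar x)-f(x))\le u_f(\bar x)+\varphi(f(a)+y-f(x))
\]
and $u_f(\bar x)\le u_f(x)$. Together with \eqref{phi}, this gives \eqref{dom}.
\end{proof}

Theorem \ref{one} already contains \cite[Theorem 5.3]{rocca}. It also shows that, in the separable case, efficient points are plentiful.

\begin{corollary}\label{domination}
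Let $X$ or $Y$ be separable. For every $f$ outside a $\sigma$-porous subset of $\cF$, every $x\in X$ and every $\delta>0$, there is $\bar x\in\Eff(X,f)$ with $f(\bar x)\le_C f(x)+\delta k^0$.
\end{corollary}

\begin{proof}
If $Y$ is separable, apply Theorem \ref{one} with $a=0$ and with $y$ ranging over a countable dense set. If $X$ is separable, apply it with $y=0$ and with $a$ ranging over a countable dense set, and use item 1 of Lemma \ref{basic}.
\end{proof}

Let $q:X\to\RR$ be convex. We say that $f\in\cF$ controls $q$ if, for all sequences $\xi_j\in G$ and all bounded sequences $x_j,x_j'\in X$,
\[
\Delta_{f_{\xi_j}}(x_j,x_j')\to0\ \Longrightarrow\ \Delta_q(x_j,x_j')\to0 .
\]
The next proposition uses the perturbation argument of \cite{fzz}. Note that no rotundity is required of $q$.

\begin{proposition}\label{control}
Let $q:X\to\RR$ be convex and $1$-Lipschitz, with $q(0)=0$. The set of the functions in $\cF$ which do not control $q$ is $\sigma$-porous.
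\end{proposition}

\begin{proof}
This set is $\bigcup_n\cA_n$, where $f\in\cA_n$ means that for every $\eta>0$ there are $\xi\in G$ and $x,x'\in nB$ with $\Delta_q(x,x')\ge1/n$ and $\Delta_{f_\xi}(x,x')<\eta$. Apply Lemma \ref{criterion} with $p=q$ and $\kappa=1/(4n)$. Let $h$ satisfy \eqref{hole}, and let $x,x'\in nB$ with $\Delta_q(x,x')\ge1/n$. By \eqref{hole2},
\[
\Delta_{h_\xi}(x,x')\ge\Delta_{f_\xi}(x,x')+\eps\Delta_q(x,x')-2\kappa\eps\ge\frac{\eps}{2n}
\]
for all $\xi\in G$. Hence $h\notin\cA_n$.
\end{proof}

\section{Genericity of DH-well-posedness at every efficient point}\label{genericity}

The main theorems rest on two lemmas, which turn the smallness of $Y$ into smallness of the solution set in $X$.

\begin{lemma}\label{separable}
Let $Y$ be separable and $n\in\NN$. Let $\cO_n$ be the union of all the open sets $\cU\subseteq\cF$ for which there is a countable set $D\subseteq X$ such that
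\begin{equation}\label{trap}
\WEff(X,h)\cap nB\subseteq D+\tfrac1nB\qquad\text{for every }h\in\cU .
\end{equation}
Then $\cF\setminus\cO_n$ is porous.
\end{lemma}

\begin{proof}
We apply Lemma \ref{criterion} with $\kappa=1/(3n)$. Given $f$ and $\eps$, choose a countable set $D\subseteq nB$ such that $f(D)$ is dense in $f(nB)$. Enlarging $D$, we may assume that it is stable under taking midpoints. Its closure is then convex, so $p=\dist(\cdot,D)$ is convex and $1$-Lipschitz, with $0\le p(0)\le n$.

Let $\cU$ be the open set defined by \eqref{hole}. Take $h\in\cU$ and $\bar x\in\WEff(X,h)\cap nB$, and let $\xi\in G$ be such that $\bar x$ minimizes $h_\xi$. For every $a\in D$, the inequality $h_\xi(\bar x)\le h_\xi(a)$ and \eqref{hole2} give
\[
\eps p(\bar x)\le f_\xi(a)-f_\xi(\bar x)+2\kappa\eps\le\|f(a)-f(\bar x)\|+2\kappa\eps .
\]
Taking the infimum over $a\in D$ we get $p(\bar x)\le2\kappa<1/n$. Thus \eqref{trap} holds, and $\cU\subseteq\cO_n$.
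\end{proof}

In the second lemma some care is needed because $f$ may be unbounded on bounded sets.

\begin{lemma}\label{finite}
Let $Y$ be finite-dimensional and $n\in\NN$. Let $\cK_n$ be the set of the functions $f\in\cF$ for which there are $\eta>0$ and a compact set $K\subseteq X$ such that
\[
M_n(f_\xi,\eta)\subseteq K+\tfrac1nB\qquad\text{for every }\xi\in G .
\]
Then $\cF\setminus\cK_n$ is porous.
\end{lemma}

\begin{proof}
We apply Lemma \ref{criterion} with $\kappa=1/(4n)$. Let $f$ and $\eps$ be given, and put $\delta=\kappa\eps/(4n)$. The set $G$ is compact, and it spans $Y^*$ because $C$ is pointed. Hence $f$ is locally Lipschitz, by Lemma \ref{basic}.

Fix $\xi\in G$. The function $f_\xi$ is continuous and bounded below on $nB$. By Ekeland's variational principle (see \cite{lucchetti}), there is $a_\xi\in nB$ which minimizes $f_\xi+\delta\|\cdot-a_\xi\|$ on $nB$. If $\zeta\in G$ is close enough to $\xi$, then $f_\zeta-f_\xi$ is $\delta$-Lipschitz near $a_\xi$. So $a_\xi$ is a local, hence global, minimizer on $nB$ of the convex function $f_\zeta+2\delta\|\cdot-a_\xi\|$. It follows that $a_\xi\in M_n(f_\zeta,4n\delta)=M_n(f_\zeta,\kappa\eps)$. By the compactness of $G$, there is a finite set $D\subseteq nB$ which meets $M_n(f_\xi,\kappa\eps)$ for every $\xi\in G$.

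Let $K$ be the convex hull of $D$ and $p=\dist(\cdot,K)$. Let $h$ satisfy \eqref{hole}, and let $\xi\in G$ and $x\in M_n(h_\xi,\kappa\eps)$. Comparing $x$ with a point $a\in D\cap M_n(f_\xi,\kappa\eps)$, we obtain from \eqref{hole2}
\[
f_\xi(x)+\eps p(x)\le f_\xi(a)+3\kappa\eps\le f_\xi(x)+4\kappa\eps .
\]
Thus $p(x)\le1/n$, and $h\in\cK_n$.
\end{proof}

\begin{theorem}\label{main}
Assume that $Y$ is separable or that $X$ has an equivalent LUR norm. Then every $f$ outside a $\sigma$-porous subset of $\cF$ has the following properties.
\begin{itemize}
\item[1.] Problem $(X,f)$ is S-wp.
\item[2.] $\WEff(X,f)=\Eff(X,f)$, and this set is nonempty and bounded.
\item[3.] Problem $(X,f)$ is DH-wp at every point of $\Eff(X,f)$.
\end{itemize}
\end{theorem}

\begin{proof}
In view of Propositions \ref{scal} and \ref{pcoercive} and of Theorem \ref{one}, it is enough to deal with property 1. Let $\cB_n$ be the set of the functions $f\in\cF$ for which there are $\xi\in G$, a minimizer $\bar x\in nB$ of $f_\xi$, and a sequence $x_j$ such that
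\begin{equation}\label{bad}
\|x_j-\bar x\|=\frac3n\ \text{ for all }j,\qquad\Delta_{f_\xi}(\bar x,x_j)\to0 .
\end{equation}
Suppose that $(X,f)$ is not S-wp. Then some $f_\xi$ has a minimizer $\bar x$ and a minimizing sequence $x_j'$ with $\inf_j\|x_j'-\bar x\|>0$. For large $n$ we have $\bar x\in nB$, and each segment $[\bar x,x_j']$ contains a point $x_j$ at distance $3/n$ from $\bar x$. By convexity $x_j$ is still a minimizing sequence, so $f\in\cB_n$ by \eqref{gap}. It remains to prove that each $\cB_n$ is $\sigma$-porous.

Assume first that $X$ has an equivalent LUR norm $|\cdot|$, scaled so that $|\cdot|\le\|\cdot\|$. Let $q_0$ be the function of Lemma \ref{qa} for this norm and $a=0$. If some $f\in\cB_n$ controlled $q_0$, then \eqref{bad} and Lemma \ref{qa} would give $|x_j|\to|\bar x|$ and $|(\bar x+x_j)/2|\to|\bar x|$. Hence $x_j\to\bar x$, contrary to \eqref{bad}. So $\cB_n$ is $\sigma$-porous by Proposition \ref{control}.

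Assume now that $Y$ is separable, and let $q_a$, $a\in X$, be the functions of Lemma \ref{qa} for the original norm. Let $\cU$ be an open set and $D$ a countable set satisfying \eqref{trap}. Take $f\in\cB_n\cap\cU$, with $\xi$, $\bar x$ and $x_j$ as in \eqref{bad}. Since $\bar x$ is weakly efficient, there is $a\in D$ with $\|\bar x-a\|\le1/n$. If $f$ controlled $q_a$, Lemma \ref{qa} would give $\|x_j-a\|\to\|\bar x-a\|$, and so
\[
\frac3n\le\lim_j\big(\|x_j-a\|+\|\bar x-a\|\big)\le\frac2n ,
\]
which is absurd. Thus every $f\in\cB_n\cap\cU$ fails to control one of the countably many functions $q_a$, $a\in D$. By Proposition \ref{control}, $\cB_n\cap\cU$ is $\sigma$-porous. By Lemma \ref{local}, so is $\cB_n\cap\cO_n$. Since $\cB_n\setminus\cO_n$ is porous by Lemma \ref{separable}, the proof is complete.
\end{proof}

Strengthening either assumption leads to a global form of well-posedness.

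\begin{theorem}\label{uniform}
Assume that $Y$ is finite-dimensional or that $X$ has an equivalent uniformly convex norm. Then $(X,f)$ is US-wp for every $f$ outside a $\sigma$-porous subset of $\cF$. For such $f$, every $f_\xi$ has a strong minimizer $x_\xi$, relation \eqref{udh} holds, and
\[
\WEff(X,f)=\Eff(X,f)=\{x_\xi:\xi\in G\}.
\]
If $Y$ is finite-dimensional, the exceptional set can be chosen so that, in addition, the map $\xi\mapsto x_\xi$ is continuous and $\Eff(X,f)$ is compact and connected.
\end{theorem}

\begin{proof}
The second assertion follows from the first by Proposition \ref{scal}. By Proposition \ref{pcoercive} we may consider only coercive functions $f$. For these, $(X,f)$ is US-wp as soon as
\begin{equation}\label{seq}
\xi_j\in G,\quad\eta_j\to0,\quad x_j,x_j'\in M(f_{\xi_j},\eta_j)\ \Longrightarrow\ x_j-x_j'\to0 ,
\end{equation}
and the sequences $x_j,x_j'$ in \eqref{seq} are bounded.

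Let $|\cdot|\le\|\cdot\|$ be an equivalent uniformly convex norm, and let $q_0$ be the corresponding function of Lemma \ref{qa}. If $f$ controls $q_0$, then \eqref{seq} follows from \eqref{gap} and Lemma \ref{qa}. So Proposition \ref{control} settles this case.

Let $Y$ be finite-dimensional. By Theorem \ref{main} and Lemma \ref{finite}, we may assume that $(X,f)$ is S-wp and that $f\in\bigcap_n\cK_n$. We claim that if $\xi_j\to\xi$ in $G$, $\eta_j\to0$ and $x_j\in M(f_{\xi_j},\eta_j)$, then $x_j$ converges to the unique minimizer of $f_\xi$.

Take $R$ from \eqref{coercive}. For $n\ge R$ and $\eta_j\le1$ we have $M(f_{\xi_j},\eta_j)=M_n(f_{\xi_j},\eta_j)$. Hence, for every $n\ge R$, all but finitely many $x_j$ lie within $1/n$ of a compact set. The sequence is therefore totally bounded, and so relatively compact. For every $w\in X$,
\[
\langle\xi_j,f(x_j)\rangle\le\langle\xi_j,f(w)\rangle+\eta_j .
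\]
As $f$ is continuous, every cluster point of $x_j$ minimizes $f_\xi$. There is at most one such minimizer, and the claim follows.

Since $G$ is compact, the claim implies \eqref{seq}. With $\eta_j=0$ it gives the continuity of $\xi\mapsto x_\xi$. Thus $\Eff(X,f)$ is a continuous image of the compact convex set $G$.
\end{proof}

\section{Sharpness of the assumptions}\label{sharpness}

Both theorems of this section use the following construction. Let $H$ be a proper closed subspace of $X$, let $Z=X/H$, and let $Q:X\to Z$ be the quotient map. Put
\begin{equation}\label{model}
Y=Z\times\RR,\qquad\|(z,t)\|=\|z\|+|t|,\qquad C=\{(z,t):\|z\|\le t\}.
\end{equation}
With $k^0=(0,1)$ we have $G=\{(z^*,1):\|z^*\|\le1\}$ and $\varphi(z,t)=t+\|z\|$. Fix $\lambda=10^{-2}$ and $\delta=10^{-4}$. The function $f^0(x)=(Qx,\lambda\|x\|)$ belongs to $\cF$, so that
\[
\cU_H=\{f\in\cF:\|f-f^0\|_4<\delta\}
\]
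is a nonempty open set. We write its elements as $f=(A,g)$, with $A:X\to Z$ and $g:X\to\RR$, and we put $P=A-Q$. For $\|z^*\|\le1$, the function $g+z^*\circ P$ is convex, and its oscillation on $4B$ is at most $4\lambda+2\delta<1/20$. It is therefore $(1/20)$-Lipschitz on $3B$. Taking the supremum over $z^*$ we get
\begin{equation}\label{lip}
|g(x)-g(x')|+\|P(x)-P(x')\|\le\tfrac1{20}\|x-x'\|,\qquad x,x'\in3B .
\end{equation}

\subsection{The assumptions on $X$}

We need the following renorming theorem. A slice of a set is its intersection with an open half-space.

\begin{theorem}[Troyanski \cite{troyanski}; see also \cite{dgz, raja}]\label{troy}
If every point of the unit sphere of a Banach space belongs to slices of the unit ball of arbitrarily small diameter, then the space has an equivalent LUR norm.
\end{theorem}

\begin{theorem}\label{converse}
For a Banach space $X$ the following are equivalent.
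\begin{itemize}
\item[1.] $X$ has an equivalent LUR norm.
\item[2.] For every $Y$ and $C$, problem $(X,f)$ is S-wp for all $f$ outside a $\sigma$-porous subset of $\cF$.
\item[3.] For every $Y$ and $C$, problem $(X,f)$ is S-wp for all $f$ in a dense subset of $\cF$.
\end{itemize}
The same holds with ``uniformly convex'' and ``US-wp'' in place of ``LUR'' and ``S-wp''.
\end{theorem}

\begin{proof}
By Theorems \ref{main} and \ref{uniform} and the completeness of $\cF$, only the implication from 3 to 1 needs a proof. Take $H=\{0\}$ in \eqref{model}, and let $f=(A,g)\in\cU_H$. For $x\in B$, inequality \eqref{lip} gives $\varphi(f(x')-f(x))\ge0$ for all $x'\in3B$. By convexity this holds for all $x'\in X$. So every point of $B$ is weakly efficient, and hence minimizes some $f_\xi$.

Consider the even continuous convex function
\[
q(x)=g(x)+g(-x)-2g(0)+\|x\| .
\]
We have $q(0)=0$ and $q\ge\|\cdot\|$. Thus $K=\{q\le1\}\subseteq B$ is the unit ball of an equivalent norm, and $q=1$ on its unit sphere. For $\xi=(z^*,1)\in G$ and $\xi'=(-z^*,1)\in G$ we have $2g=f_\xi+f_{\xi'}$. Consequently $q-\frac12f_\xi$ is convex and continuous for every $\xi\in G$.

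Suppose that $f$ has been chosen so that $(X,f)$ is S-wp. Let $q(x)=1$, let $\xi$ be such that $x$ minimizes $f_\xi$, and let $x^*$ be a subgradient of $q-\frac12f_\xi$ at $x$. For $x'\in K$,
\[
0\ge q(x')-q(x)\ge\tfrac12\big(f_\xi(x')-f_\xi(x)\big)+\langle x^*,x'-x\rangle .
\]
So the slice $\{x'\in K:\langle x^*,x'-x\rangle>-\eta\}$, which contains $x$, lies in $M(f_\xi,2\eta)$. Its diameter tends to $0$ with $\eta$, and Theorem \ref{troy} applies.

Suppose instead that $(X,f)$ is US-wp. Given $\rho>0$, choose $\eta\in(0,1]$ with $\diam M(f_\xi,\eta)<\rho$ for all $\xi\in G$. Let $x',x''\in K$ with $\|x'-x''\|\ge\rho$. Their midpoint $x$ minimizes some $f_\xi$, and one of $x',x''$ lies outside $M(f_\xi,\eta)$. Hence
\[
\Delta_q(x',x'')\ge\tfrac12\Delta_{f_\xi}(x',x'')\ge\eta/4 ,
\]
and so $q(x)\le1-\eta/4$. By \eqref{lip}, $q$ is $2$-Lipschitz on $3B$, whence $(1+\eta/8)x\in K$. As $\eta$ depends only on $\rho$, the norm with unit ball $K$ is uniformly convex.
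\end{proof}

\subsection{An open set of ill-posed problems}

Theorem \ref{converse} concerns the linear scalarizations. We now show that DH-well-posedness itself may fail, in a way which no small perturbation repairs. The first lemma supplies the efficient points.

\begin{lemma}\label{attain}
Let $H$ be reflexive, $f=(A,g)\in\cU_H$ and $z\in Q(B)$. Then the function
\[
u_z(x)=\varphi(f(x)-(z,0))=g(x)+\|A(x)-z\|
\]
attains its infimum $v(z)$, and $|v(z)|\le1$. Every minimizer $x$ of $u_z$ is efficient for $(X,f)$ and satisfies
\begin{equation}\label{minimizer}
f(x)=(z,v(z)),\qquad\|x\|\le1.03,\qquad\|Qx-z\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
On $4B$, the continuous convex function $u_z$ differs from $\lambda\|x\|+\|Qx-z\|$ by at most $\delta$. If $z=Qw$ with $w\in B$, then $u_z(w)\le\lambda+\delta$. So the closed convex set $N=\{u_z\le\lambda+2\delta\}$ meets $B$. Its points in $4B$ satisfy
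\[
\lambda\|x\|+\|Qx-z\|\le\lambda+3\delta ,
\]
and thus $\|x\|\le1.03$. By convexity, $N\subseteq1.03B$. It follows that $-\delta\le v(z)\le\lambda+\delta$ and $M(u_z,\delta)\subseteq N$.

Let $x\in N$ and $e=\|A(x)-z\|$, so that $e\le\lambda+4\delta$. Choose $w'\in X$ with $Qw'=z-A(x)$ and $\|w'\|\le2e$. Then $x+w'\in3B$ and $A(x+w')-z=P(x+w')-P(x)$. By \eqref{lip},
\[
v(z)\le u_z(x+w')\le g(x)+\frac e{10}=u_z(x)-\frac{9e}{10}.
\]
Therefore
\begin{equation}\label{penalty}
\|A(x)-z\|\le2(u_z(x)-v(z)),\qquad x\in N .
\end{equation}
In particular a minimizer $x$ satisfies $A(x)=z$, which gives \eqref{minimizer}. If $f(x')\le_C f(x)$, then $x'$ is a minimizer too, and so $f(x')=f(x)$. Thus $x$ is efficient.

It remains to find a minimizer. Call a closed convex set $N'\subseteq N$ admissible if $\inf_{N'}u_z=v(z)$. We claim that an admissible set $N'$ of diameter at most $\rho$, where $\rho>0$, contains an admissible set of diameter at most $\rho/2$.

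Put $\eta=\min\{\delta,\rho/80\}$ and take a minimizing sequence $x_j$ in $N'\cap M(u_z,\eta)$. By \eqref{penalty} and \eqref{lip},
\[
\|Q(x_j-x_1)\|\le4\eta+\rho/20\le\rho/10 .
\]
So $x_j=x_1+h_j+w_j$ with $h_j\in H$ and $\|w_j\|\le\rho/8$. The sequence $h_j$ is bounded, and by reflexivity we may assume that it converges weakly to some $h\in H$. By Mazur's lemma there are convex combinations of the tails $(h_i)_{i\ge j}$ which converge to $h$ in norm. The same combinations of the points $x_i$ form a minimizing sequence in $N'$, which eventually lies in the ball $x_1+h+\frac\rho4B$. The intersection of $N'$ with this ball is the required set.

Starting from $N$, we obtain a decreasing sequence of admissible sets whose diameters tend to $0$. By continuity, their common point minimizes $u_z$.
\end{proof}

Next we define the space. Let $T$ be the tree of all the functions from a countable ordinal into $\{1,2,3\}$, ordered by extension, which we denote by $\preceq$. The immediate successors of $t\in T$ are written $t1,t2,t3$, and $e_t$ is the indicator function of $\{t\}$. An antichain is a set of pairwise incomparable nodes. Let $E$ be the Banach space of the functions $s:T\to\RR$ with
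\[
\|s\|_E=\sup\Big\{\sum_{r\in F}|s(r)|:F\subseteq T\text{ is a finite antichain}\Big\}<\infty .
\]
This norm is modelled on that of Rosenthal's stopping time space. For $b\in\ell_2(T)$ define $Jb:T\to\RR$ by $(Jb)(ti)=b(t)$, $i=1,2,3$, and by $Jb=0$ at the nodes which are not immediate successors. Put
\begin{equation}\label{space}
\begin{gathered}
H=J(\ell_2(T)),\qquad X=E+H,\\
\|x\|=\inf\{\|s\|_E+3\|b\|_2:\ s\in E,\ b\in\ell_2(T),\ x=s+Jb\}.
\end{gathered}
\end{equation}
Then $X$ is a Banach space, being the quotient of $E\times\ell_2(T)$ by the kernel of the bounded operator $(s,b)\mapsto s+Jb\in\ell_\infty(T)$.

The proof of item 3 below adapts an argument of Day \cite{day}. For the use of uncountable trees as obstructions to rotundity, see Haydon \cite{haydon}.

\begin{lemma}\label{tree}
The spaces in \eqref{space} have the following properties.
\begin{itemize}
\item[1.] $|x(t1)|+|x(t2)|+|x(t3)|\le\|x\|$ for all $x\in X$ and $t\in T$.
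\item[2.] $H$ is a proper closed subspace of $X$, isomorphic to a Hilbert space.
\item[3.] For every bounded convex function $p$ on the unit ball $B$ of $X$, there are $t\in T$ and $w\in B$ such that, for $i=1,2,3$,
\[
w(ti)=0,\qquad w\pm e_{ti}\in B,\qquad p(w\pm e_{ti})=p(w).
\]
\end{itemize}
\end{lemma}

\begin{proof}
1. If $x=s+Jb$, the sum in question is at most $\|s\|_E+3|b(t)|$.

2. We first show, by induction on $m$, that the immediate successors of $m$ distinct nodes include an antichain with at least $2m$ elements. Let $t$ be maximal among the $m$ nodes, and let $F$ be such an antichain for the other $m-1$ nodes. No element of $F$ strictly extends $t$, and at most one is $\preceq t$. Delete that element, if it exists, and add $t1,t2,t3$. This gives the required antichain.

Let $b\in\ell_2(T)$ with $Jb\in E$. By what we have just shown, the $m$-th largest of the numbers $|b(t)|$ is at most $\|Jb\|_E/(2m)$. Hence $\|b\|_2\le\|Jb\|_E$. Now let $b\in\ell_2(T)$ be arbitrary. If $Jb=s+Jb'$, then $s=J(b-b')$, and so $\|b\|_2\le\|s\|_E+\|b'\|_2$. We conclude that
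\[
\|b\|_2\le\|Jb\|\le3\|b\|_2 .
\]
The subspace $H$ is proper because $e_{t1}\notin H$.

3. Call a state any pair $(t,w)$, where $t\in T$ and $w:T\to[-1,1]$ vanishes outside the chain $\{r:r\preceq t\}$. For a state we have $\|w\|\le\|w\|_E\le1$. Say that $(t',w')$ extends $(t,w)$ if $t\preceq t'$ and $w'=w$ on $\{r:r\preceq t\}$. This relation is reflexive and transitive.

Start from any state $(t_1,w_1)$. Given $(t_j,w_j)$, let $\mu_j$ be the supremum of $p(w')$ over its extensions $(t',w')$, and choose an extension $(t_{j+1},w_{j+1})$ with $p(w_{j+1})>\mu_j-1/j$. The bounded nonincreasing sequence $\mu_j$ has a limit $\mu$. The function $t=\bigcup_jt_j$ belongs to $T$. Let $w$ be equal to $w_j$ on $\{r:r\preceq t_j\}$ for every $j$, and to $0$ elsewhere. Then $(t,w)$ is a state which extends all the $(t_j,w_j)$.

Let $(t',w')$ extend $(t,w)$, and fix $j$. The function $2w_{j+1}-w'$ equals $w_{j+1}$ on $\{r:r\preceq t_{j+1}\}$ and $-w'$ elsewhere. So $(t',2w_{j+1}-w')$ is a state extending $(t_j,w_j)$. By convexity,
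\[
\mu_j\ge p(w')\ge2p(w_{j+1})-p(2w_{j+1}-w')\ge\mu_j-2/j .
\]
Hence $p(w')=\mu$. It suffices to apply this to $(t,w)$ and to the six states $(ti,w\pm e_{ti})$.
\end{proof}

\begin{theorem}\label{counter}
There exist Banach spaces $X$ and $Y$, a closed convex pointed cone $C\subseteq Y$ with nonempty interior, and a nonempty open set $\cU\subseteq\cF$ with the following property. For every $f\in\cU$ there are two distinct points $x^+,x^-\in\Eff(X,f)$ with $f(x^+)=f(x^-)$. In particular, $(X,f)$ is DH-wp at neither of them.
\end{theorem}

\begin{proof}
Take $X$ and $H$ from \eqref{space}, $Y$ and $C$ from \eqref{model}, and $\cU=\cU_H$. Let $f\in\cU$, and let $u_z$ and $v$ be as in Lemma \ref{attain}. The function $(x,z)\mapsto u_z(x)$ is convex, being the supremum of the convex functions $f_\xi(x)-\langle\xi,(z,0)\rangle$, $\xi\in G$. Hence $p=v\circ Q$ is convex and bounded on $B$. Take $t$ and $w$ from item 3 of Lemma \ref{tree}, and put
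\[
z=Qw,\qquad z_i^\pm=Q(w\pm e_{ti}),\quad i=1,2,3 .
\]
Then $v(z_i^\pm)=v(z)$. Since $e_{t1}+e_{t2}+e_{t3}=Je_t\in H$, we also have $\frac13\sum_iz_i^\pm=z$ for both signs.

Let $x_i^\pm$ be a minimizer of $u_{z_i^\pm}$, and set $x^\pm=\frac13\sum_ix_i^\pm$. By joint convexity,
\[
u_z(x^\pm)\le\frac13\sum_{i=1}^3v(z_i^\pm)=v(z).
\]
So $x^+$ and $x^-$ both minimize $u_z$. By Lemma \ref{attain} they are efficient, and $f(x^+)=f(x^-)$.

To see that they are distinct, consider the functionals
\[
\ell_i(x)=x(ti)-\frac12\sum_{l\ne i}x(tl),\qquad m_i(x)=x(ti)-\sum_{l\ne i}x(tl).
\]
They have norm at most $1$ by Lemma \ref{tree}, and the functional
\[
\sigma(x)=4\ell_i(x)-3m_i(x)=x(t1)+x(t2)+x(t3)
\]
does not depend on $i$. Moreover, $\ell_i$ vanishes on $H$ and $\ell_i(w\pm e_{ti})=\pm1$. Therefore \eqref{minimizer} gives $\pm\ell_i(x_i^\pm)\ge1-\delta$ and $|m_i(x_i^\pm)|\le1.03$. It follows that
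\[
\pm\sigma(x_i^\pm)\ge4(1-\delta)-3.09>0,\qquad i=1,2,3 .
\]
Averaging over $i$ we get $\sigma(x^+)>0>\sigma(x^-)$, so $x^+\ne x^-$. Both points belong to $L_f^C(f(x^\pm)+\alpha c)$ for all $\alpha>0$ and $c\in C$, which proves the last assertion.
\end{proof}

\end{document}
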